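\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\alg}{\textsf{CalibrateSort}}

\title{Sorting from an Unknown Crowd using an\\ Instance-Optimal Number of Expert Verifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowd has compared $n$ elements in pairs, unreliably, and an expert can verify any comparison at a price. How many verifications does it take to recover the true order? We answer this question, up to an additive $O(n)$, for every crowd that satisfies strong stochastic transitivity. This nonparametric class contains the just noticeable difference, Bradley--Terry, Thurstone and constant-error models. The answer is $\sum_i\log_2 w_i$, where $w_i$ counts the ranks whose comparison probabilities lie within Hellinger distance one of those of rank $i$.

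A single algorithm, \alg, attains this value without being told anything about the crowd. It is always correct, runs in time nearly linear in its input, and uses in expectation only $O(n)$ more verifications than the best computationally unbounded algorithm that knows every comparison probability. If an adversary rewrites $k$ answers, the excess is $O(n\log(2+k/n))$. Both excesses are of optimal order. Under weak stochastic transitivity, in contrast, the unavoidable excess is $\log_2 n!-O(n)$.
\end{abstract}

\section{Introduction}

Rankings in peer grading, search and machine translation are often assembled from pairwise judgments that are cheap but unreliable. When the exact order matters, some judgments have to be passed to an expert, whose time is the scarce resource. Vitercik, Zampetakis and Zhang \cite{VZZ} formalized this as sorting with a \emph{verification oracle}. They sought the optimal number of verifications when some pairs are harder than others, and they called for results that avoid exact assumptions about how the data arise.

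Their algorithm is given the width of the band of ranks in which the crowd may be confused, and it relies on every answer outside the band being right. Bai and Coester \cite{BC} make no assumption on the crowd, but their bound is governed by the number of its mistakes. That number can be a poor measure of what the crowd knows. Suppose that workers flip a coin whenever two ranks differ by at most $n/4$ and are right otherwise. Every element is then in $\Theta(n)$ wrong comparisons, and neither guarantee improves on sorting from scratch. Yet $O(n)$ verifications suffice, because the place where an element's errors stop reveals its rank.

Other crowds leave other traces of the ranks, and an algorithm tuned to one crowd can exploit exactly those traces. This suggests a demanding benchmark. Can one efficient algorithm, given a single data set, do as well on every crowd as the best algorithm designed for that crowd?

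\subsection{Our Contribution}

We show that it can, up to a constant number of verifications per element, provided that a better element fares at least as well as a worse one against every opponent. We also give a formula for the optimum.

\subsubsection{Our Model}

We keep the two sources of comparisons of \cite{VZZ} and broaden the description of the crowd.
\begin{description}
\item[Monotone Model.] Each pair independently receives one of $L$ ordered grades. The distribution of the grade is an unknown function $P$ of the two ranks, subject only to monotonicity. For $L=2$ this is precisely strong stochastic transitivity (SST). The case $L=3$ covers randomly missing comparisons, as well as the tournament graphs with two-cycles that arise from the just noticeable difference (JND) model in \cite{VZZ}.
\item[Adversarial Model.] The data may follow any law within Kullback--Leibler divergence $k$ of a monotone model, so the answers need not be independent. An adversary then inspects the data and the true order and rewrites up to $k$ answers.
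\end{description}
The algorithm is told neither $P$ nor $k$. The benchmark $\OPT(P)$ is the expected number of verifications of the best algorithm that knows $P$, receives uncorrupted data, and has unlimited time.

\subsubsection{Our Results}

Let $w_i$ be the number of ranks that are statistically close to rank $i$ (Definition~\ref{def:lambda}), and let $\Lambda(P)=\sum_i\log_2w_i$. For a constant number of grades we prove the following.
\begin{enumerate}
\item \textbf{The optimum for every crowd.} Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\OPT(P)=\Lambda(P)\pm O(n)$. The same formula holds for the conditional entropy of the ranking given the data.
\item \textbf{One algorithm for all crowds.} \alg{} runs in time $O(n^2\log n)$ and uses at most
\[
\OPT(P)+O\big(n\log(2+k/n)\big)
\]
verifications in expectation (Corollary~\ref{cor:main}). The coefficient of $\OPT(P)$ is one.
\item \textbf{Limits.} Theorem~\ref{thm:tight} shows that this additive term has the best possible order. With $L$ grades our bound gains a term $O(n\log L)$, which is also necessary. If we assume only that each answer is right with probability at least $1/2$, then not knowing the model can cost as much as discarding the data.
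\end{enumerate}

The algorithm uses each verification twice. Once a random subset has been sorted by the expert, the crowd's answers on that subset are labeled examples of how the crowd behaves. We fit a model to them and use it to predict the positions of equally many new elements. The expert corrects the predictions, and the sorted set doubles. The fitted model has constant squared Hellinger error per element on average, and monotonicity converts an error $e$ into only $O(\log(2+e))$ extra verifications.

\subsection{Related Work}

The closest results are those of \cite{VZZ} and \cite{BC}. For the JND model with values $1,\dots,n$, known threshold $\delta$ and $r$ votes per pair, \cite{VZZ} gives a bound of $O(n\delta2^{-r})$ verifications. For large $r$ this is below $n-1$, which is possible only with prior knowledge of the model. The algorithm of \cite{BC} uses $O(\sum_x\log(2+\eta_x))$ exact comparisons when element $x$ is in $\eta_x$ wrong crowd comparisons. It also inserts elements in random order and repairs predicted positions. It reads only $O(n\log n)$ crowd comparisons, whereas we read all that were collected, as in \cite{VZZ}. The lower bounds in both papers concern the worst input with given error parameters. Ours holds for each model separately. Sorting in the JND model without an expert was studied by Ajtai et al.\ \cite{AFHN}.

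When the distribution of the order is known, Moran and Yehudayoff \cite{MY}, extending Fredman \cite{Fredman}, proved that its entropy plus $2n$ comparisons suffice in expectation. Applying this here would require knowing $P$ and computing posterior probabilities over all $n!$ orders. Self-improving sorters \cite{ACC} learn an unknown product distribution from many earlier instances, while we have only one instance.

Without verifications, one can in general only approximate the order. This has been studied for a constant error probability \cite{BM,MWR} and for SST and related isotonic models \cite{SBGW,MPW,PCV}. For the task of estimating an SST matrix, Shah, Balakrishnan and Wainwright \cite{SBW} showed that efficient adaptation to the instance loses a polynomial factor under the planted clique conjecture. Our results show that verification complexity has no such gap.

Our fitting step estimates a matrix that is monotone in both indices. The risk bounds for this problem in \cite{CGS,HR} carry logarithmic factors, which would cost $n\log\log n$ verifications in our analysis. We also need Hellinger loss and robustness, so we prove the required statement in the appendix. The proof uses adaptive dyadic splitting, as in \cite{DY,CDPX}, and the selection rule of Goldenshluger and Lepski \cite{GL}. Sart \cite{Sart} used a related rule on dyadic partitions under Hellinger loss. Our prediction step follows the idea of robust Hellinger tests \cite{Birge,BBS}.

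\section{Model}\label{sec:model}

A set $V$ of $n\ge2$ elements is ranked by an unknown bijection $\sigma:V\to[n]$. We write $x<y$ when $\sigma(x)<\sigma(y)$. A \emph{verification} of a pair reveals which element is smaller. The crowd data $Y$ consist of a grade $Y_{xy}\in[L]$ for all distinct $x,y$, where $L\ge2$ and $Y_{yx}=L+1-Y_{xy}$. Higher grades favor $x$.

Throughout, $\log$ is binary and entropy is in bits, while divergence and mutual information are in nats. Norms are Euclidean, hidden constants are absolute, and running time counts arithmetic operations.

\begin{definition}\label{def:model}
A \emph{model} is a family $P=(P_{ij})_{i,j\in[n]}$ of distributions on $[L]$ with $P_{ji}(a)=P_{ij}(L+1-a)$. It generates data by drawing $Y_{xy}\sim P_{\sigma(x)\sigma(y)}$, independently over unordered pairs. The model is \emph{monotone} if it has monotone likelihood ratios:
\begin{equation}\label{eq:mlr}
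P_{ij}(a')P_{i'j}(a)\le P_{ij}(a)P_{i'j}(a')\qquad\text{for all } i<i',\ a<a'\text{ and }j.
\end{equation}
\end{definition}

For $L=2$, write $M_{ij}=P_{ij}(2)$ for the probability that rank $i$ beats rank $j$. The definition says that $M_{ij}+M_{ji}=1$ and that $M_{ij}$ is nondecreasing in $i$, which is the definition of an SST matrix. Every SST matrix gives further monotone models.
\begin{itemize}
\item If each pair is observed with probability $p$, take $P_{ij}=(p(1-M_{ij}),\,1-p,\,pM_{ij})$.
\item If each pair receives $r$ independent votes, the binomial vote count is a monotone model with $L=r+1$.
\item Merging consecutive grades preserves \eqref{eq:mlr}. Recording only whether the $r$ votes were unanimous for $y$, split, or unanimous for $x$ therefore gives a monotone model with $L=3$. This is the tournament graph of \cite{VZZ}, with split votes as two-cycles.
\end{itemize}

We let $\OPT(P)$ be the least expected number of verifications of an algorithm that knows $P$ and is correct with probability one, when $\sigma$ is uniformly random and $Y$ is generated by $P$.

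\paragraph{Adversarial model.} Fix $\sigma$ and $P$. The data $Y$ are \emph{$k$-corrupted} if they differ on at most $k$ pairs from random data $Y^\circ$ whose law satisfies $\KL(\text{law of }Y^\circ\,\|\,\text{law generated by }P)\le k$. The changes may depend on $\sigma$, $P$ and $Y^\circ$, but $(Y^\circ,Y)$ is independent of the algorithm's coins. We write $\E_0$ for expectation when $Y^\circ$ is generated exactly by $P$. The Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dv}
\E Z\le k+\ln\E_0e^Z\qquad\text{for every function $Z$ of $Y^\circ$.}
\end{equation}

\paragraph{The difficulty of a model.} Let $\mathcal E$ be the list of the $2L$ threshold events $\{\ge a\}$ and $\{\le a\}$, $a\in[L]$, and put $f_E(i,j)=\sqrt{P_{ij}(E)}$. Summing \eqref{eq:mlr} over grades on opposite sides of a threshold shows that $f_{\ge a}$ is nondecreasing in $i$ and that $f_{\le a}$ is nonincreasing in $i$. By symmetry, both are monotone in $j$ too.

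\begin{definition}\label{def:lambda}
The \emph{profile} of rank $i$ is the vector $\theta_i=(f_E(i,j))_{j\in[n],E\in\mathcal E}$. We set
\[
D(i,i')=\|\theta_i-\theta_{i'}\|^2,\qquad w_i=|\{i':D(i,i')\le1\}|,\qquad\Lambda(P)=\sum_{i=1}^n\log w_i.
\]
\end{definition}

For $L=2$, the quantity $D(i,i')$ is the sum over opponents $j$ of the squared Hellinger distance $\|\sqrt{P_{ij}}-\sqrt{P_{i'j}}\|^2$.

\section{Results}

Section~\ref{sec:alg} presents \alg{} and bounds its verifications in terms of $\Lambda$. Section~\ref{sec:examples} evaluates $\Lambda$ for the JND model and two other classical models. Section~\ref{sec:lb} contains the matching lower bounds.

\subsection{\alg{} Algorithm}\label{sec:alg}

Call a sequence of vectors $v_1,v_2,\dots$ a \emph{chain} if each coordinate is monotone along it. The profiles $\theta_1,\dots,\theta_n$ form a chain. Successive differences in a chain have nonnegative inner products, so
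\begin{equation}\label{eq:super}
\|v_g-v_{g''}\|^2\ge\|v_g-v_{g'}\|^2+\|v_{g'}-v_{g''}\|^2\qquad(g\le g'\le g'').
\end{equation}
We cut the indices of a chain into consecutive \emph{blocks}, numbered from $0$. The first vector of block $s$ is its \emph{leader} $u_s$, and the next block begins at the first vector whose distance from $u_s$ exceeds $1$. By \eqref{eq:super}, each block has diameter at most $1$, and
\begin{equation}\label{eq:leaders}
\|u_s-u_{s'}\|^2\ge|s-s'|.
\end{equation}
Likewise, any two vectors in blocks $s$ and $s'$ have squared distance at least $|s-s'|-1$.

The algorithm needs two tools, both proved in the appendix. The first fits a monotone matrix to corrupted bits. The function $\len$ is a description length, which will limit how far the adversary can steer the fit.

\begin{lemma}[Fitting]\label{lem:fit}
Let $m$ be a power of two. There is a deterministic procedure \textsf{Fit}, running in time $O(m^2\log m)$, that maps $\{0,1\}^{m\times m}$ into a finite set $\mathcal F\subset[0,1]^{m\times m}$ and has the following property. For every $F\in[0,1]^{m\times m}$ that is monotone in each index, there are nonnegative functions $\len$ on $\mathcal F$ and $\Xi$ on $\{0,1\}^{m\times m}$ such that:
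\begin{enumerate}
\item $\sum_{F'\in\mathcal F}e^{-\len(F')}\le1$.
\item $\E e^{\Xi(y^\circ)/2}\le2$ if the entries of $y^\circ$ are independent with means $F(g,j)^2$.
\item If $y$ and $y^\circ$ differ in at most $k$ entries, then $\widehat F=\textsf{Fit}(y)$ satisfies
\[
\|\widehat F-F\|^2+\len(\widehat F)=O(m+k+\Xi(y^\circ)).
\]
\end{enumerate}
\end{lemma}

The second tool is a score that tests whether a bit $y$ has mean nearer to $\alpha^2$ or to $\alpha'^2$:
\[
\psi(\alpha,\alpha';y)=\frac{\alpha'-\alpha}{\alpha'+\alpha}\Big(y-\frac{\alpha^2+\alpha'^2}{2}\Big),\qquad\psi(0,0;y)=0.
\]
It changes sign when $\alpha$ and $\alpha'$ are exchanged. Unlike a log-likelihood ratio, it changes by at most $1$ when $y$ is flipped.

\begin{lemma}[Testing]\label{lem:test}
Let $\alpha,\alpha',\alpha'',f\in[0,1]$, with $\alpha'$ between $\alpha$ and $\alpha''$, and let $y$ be a random bit with mean $f^2$. Then
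\[
\E\exp\Big(\tfrac1{16}\big[\tfrac18(\alpha'-\alpha)^2-6(f-\alpha'')^2-\psi(\alpha,\alpha';y)\big]\Big)\le1.
\]
\end{lemma}

\paragraph{The algorithm.} \alg{} lists $V$ in uniformly random order and verifies the first two elements. It then runs a \emph{phase} for each $m=1,2,4,\dots$ with $2m<n$. In this phase, $A$ is the set of the first $m$ listed elements, $B$ is the set of the next $m$, and $X$ is the set of the next $\min\{2m,n-2m\}$. The set $A\cup B$ is already sorted. Write $A=\{a_1<\dots<a_m\}$ and $B=\{b_1<\dots<b_m\}$, and call $g(x)=|\{a\in A:a<x\}|$ the \emph{gap} of $x\notin A$.
\begin{enumerate}
\item \textbf{Calibrate.} For each $E\in\mathcal E$, apply \textsf{Fit} to the array $(\mathbf 1[Y_{a_gb_j}\in E])_{g,j}$ to get $\widehat F_E$. Replace each column by the nearest sequence that is nondecreasing in $g$ (for events $\{\ge a\}$) or nonincreasing in $g$ (for events $\{\le a\}$). Let $v_g\in[0,1]^{[m]\times\mathcal E}$ collect the $g$-th rows. Cut the chain $v_1,\dots,v_m$ into blocks $I_0,\dots,I_t$, with leaders $u_0,\dots,u_t$.
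\item \textbf{Predict.} For $x\in X$ and $0\le s<s'\le t$, define the test
\[
\tau_x(s,s')=\sum_{j\in[m],\,E\in\mathcal E}\psi\big(u_s(j,E),u_{s'}(j,E);\mathbf 1[Y_{xb_j}\in E]\big).
\]
Start with $c=0$, and do the following for $h=m/2,m/4,\dots,1$. If $c-h\ge0$ and $\tau_x(c-h,c)\le0$, subtract $h$ from $c$. Otherwise, if $c+h\le t$ and $\tau_x(c,c+h)>0$, add $h$ to $c$. Call the final value $c(x)$.
\item \textbf{Verify.} Verify each $x\in X$ against $a_1$. If $x<a_1$, then $g(x)=0$. Otherwise, find the block $I_{\beta(x)}$ containing $g(x)$ by a doubling search over blocks that starts at $c(x)$, and then find $g(x)$ by binary search in that block. Each step of these searches verifies $x$ against an element of $A$.
\item \textbf{Merge.} Verify every pair of elements of $B\cup X$ that have the same gap.
\end{enumerate}

\begin{prop}[Correctness of \alg]\label{prop:correct}
On every input, \alg{} returns the true order in time $O(Ln^2\log n)$.
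\end{prop}
\begin{proof}
Gaps and the orders within gaps are determined by verifications alone, so each phase sorts $A\cup B\cup X$. Step 1 makes $2L$ calls to \textsf{Fit}, and each column is projected in linear time by pooling adjacent violators. Step 2 evaluates $O(m\log m)$ tests with $2Lm$ terms each. A phase thus takes time $O(Lm^2\log(2m))$.
\end{proof}

For the analysis, fix a monotone model $P$, an order $\sigma$, and $k$-corrupted data. We first give two other expressions for $\Lambda$. Let $J_0,J_1,\dots$ be the blocks of the true chain $\theta_1,\dots,\theta_n$, let $J(i)$ be the block containing $i$, and put
\[
W_i=\sum_{i'=1}^n(1+D(i,i'))^{-2}\ge1.
\]

\begin{lemma}\label{lem:lambda}
We have $\sum_i\log|J(i)|\le\Lambda(P)\le\sum_i\log(4W_i)\le\sum_i\log|J(i)|+n\log20$.
\end{lemma}
\begin{proof}
The first two inequalities hold because $|J(i)|\le w_i\le4W_i$. For $i\in J_s$ and $i'\in J_{s'}$ we have $1+D(i,i')\ge\max\{1,|s-s'|\}$. Hence
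\[
\sum_i\frac{W_i}{|J(i)|}\le\sum_{s,s'}\frac{|J_{s'}|}{\max\{1,|s-s'|\}^2}\le5n,
\]
and the last inequality follows from the concavity of the logarithm.
\end{proof}

The next three lemmas concern a single phase. Put $K=L(1+k/m)$ and $X'=\{x\in X:g(x)\ge1\}$. For $x\in V$, let $\phi_x=(f_E(\sigma(x),\sigma(b_j)))_{j,E}$ be its profile restricted to the opponents in $B$. For $x\in X'$, let
\[
e_x=\|\phi_x-u_{\beta(x)}\|^2.
\]
We use two elementary facts. First, the elements at two given positions of the list outside $A$ share a gap with probability $2/(m+2)$. Therefore
\begin{equation}\label{eq:pairs}
\E[\text{number of pairs in $B\cup X$ that share a gap}]=O(m).
\end{equation}
Second, for nonnegative random variables $z_x$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\sum_{x\in X'}\log(1+z_x)\le2m\log\Big(1+\frac1{2m}\E\sum_{x\in X'}z_x\Big).
\end{equation}

\begin{lemma}[The fitted profiles are accurate]\label{lem:calibrate}
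$\E\sum_{x\in X'}\log(1+e_x)=O(m\log K)$.
\end{lemma}
\begin{proof}
Condition on the list, and apply Lemma~\ref{lem:fit} to each matrix $F_E(g,j)=f_E(\sigma(a_g),\sigma(b_j))$. Write $\len_E$ and $\Xi_E$ for the resulting functions. By \eqref{eq:dv}, $\E\,\Xi_E\le2k+2\ln2$, so
\begin{equation}\label{eq:fit}
\E\sum_{E\in\mathcal E}\big(\|\widehat F_E-F_E\|^2+\len_E(\widehat F_E)\big)=O(mK).
\end{equation}
Step 1 projects each column onto a closed convex set that contains the true column, which cannot increase the error. Thus $\varepsilon_g=\|\phi_{a_g}-v_g\|^2$ satisfies $\E\sum_g\varepsilon_g=O(mK)$.

Let $\gamma_g$ be the largest value of $\|\phi_x-\phi_{a_g}\|^2$ over $x\in X'$ in gap $g$, or zero if there is no such $x$. The vectors $\phi_x$, in rank order, form a chain in $[0,1]^{2Lm}$, so \eqref{eq:super} gives $\sum_g\gamma_g\le2Lm$. If $x$ lies in gap $g$, then the triangle inequality gives $e_x\le\bar e_g:=3(\gamma_g+\varepsilon_g+1)$. With $N_g$ the number of elements of $X'$ in gap $g$,
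\[
\log(1+e_x)\le\log N_g+\log(1+\bar e_g/N_g).
\]
Sum over $x$ and average over the list. The first terms contribute $O(m)$ by \eqref{eq:pairs}, since $\log N_g\le N_g-1$. The second terms contribute $O(m\log K)$ by \eqref{eq:jensen}, since $\sum_x\bar e_{g(x)}/N_{g(x)}\le\sum_g\bar e_g$.
\end{proof}

\begin{lemma}[The predictions are close]\label{lem:predict}
$\E\sum_{x\in X'}\log(1+|c(x)-\beta(x)|)=O(m\log K)$.
\end{lemma}
\begin{proof}
Condition on the list. The adversary can make the fit depend on the answers used in Step 2, so we analyze all possible fits at once. Fix a tuple $\omega\in\mathcal F^{\mathcal E}$ of outputs of \textsf{Fit}. It determines the leaders and the numbers $\beta(x)$ and $e_x$.

Fix $x\in X'$ and write $\beta=\beta(x)$. Say that the test $(s,s')$ \emph{errs} if $\beta\ge s'$ and $\tau_x(s,s')\le0$, or if $\beta\le s$ and $\tau_x(s,s')>0$. Before the step of size $h$, the pointer $c$ is a multiple of $2h$. If $|c-\beta|\le2h$ at that time and no test of this step errs, then $|c-\beta|\le h$ afterward. Indeed, a move down implies $\beta<c$, a move up implies $\beta>c$, and staying implies $c-h<\beta<c+h$.

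Initially $|c-\beta|\le m$. So if no test errs, then $|c(x)-\beta|\le1$. If the first error occurs at step size $h$, then $|c(x)-\beta|\le4h$. In that case the erring test belongs to the set $\mathcal T_h$ of tests $(s,s')$ that have $\beta\notin(s,s')$ and are of the form $(c-h,c)$ or $(c,c+h)$, with $c$ a multiple of $2h$ within $2h$ of $\beta$. This set has at most six members, and for fixed $\omega$ it does not depend on the data.

Let $\tau^\circ_x$ be the statistic computed from $Y^\circ$. For $(s,s')\in\mathcal T_h$ define
\[
U(s,s')=\tfrac18\|u_s-u_{s'}\|^2-6e_x\mp\tau^\circ_x(s,s'),
\]
with the minus sign if $\beta\ge s'$ and the plus sign if $\beta\le s$. Split $U=\sum_EU_E$ according to the event indexing each coordinate. For fixed $E$, the bits for different $j$ are independent under $\E_0$. Since the leaders form a chain, Lemma~\ref{lem:test} applies in each coordinate with $\alpha''=u_\beta(j,E)$ and gives $\E_0e^{U_E/16}\le1$. Averaging over the $2L$ events and using convexity, we get $\E_0e^{U/(32L)}\le1$. Consequently
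\[
Z_x(\omega)=\max\Big\{0,\ \max_h\max_{(s,s')\in\mathcal T_h}\big(U(s,s')-h/16\big)\Big\}
\]
satisfies $\E_0e^{Z_x(\omega)/(32L)}\le1+6\sum_{h\ge1}e^{-h/(512L)}\le CL$ for an absolute constant $C$.

Let $k_x$ be the number of rewritten answers between $x$ and $B$, so that $|\tau_x-\tau_x^\circ|\le2Lk_x$. If a test in $\mathcal T_h$ errs, then \eqref{eq:leaders} gives $Z_x\ge h/16-6e_x-2Lk_x$. In all cases, therefore,
\begin{equation}\label{eq:displacement}
|c(x)-\beta(x)|\le1+64\big(Z_x(\omega)+6e_x+2Lk_x\big).
\end{equation}

It remains to bound $Z_x$ at the tuple $\widehat\omega$ that the algorithm computes. Let $\len(\omega)$ be the sum of the lengths of the components of $\omega$, and set
\[
Z=\ln\sum_\omega\exp\Big(\frac1{32L}\sum_{x\in X'}Z_x(\omega)-\len(\omega)\Big).
\]
For fixed $\omega$, the variables $Z_x(\omega)$ depend on disjoint sets of pairs and are independent under $\E_0$. Hence $\E_0e^Z\le(CL)^{2m}$. By \eqref{eq:dv} and \eqref{eq:fit},
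\[
\E\sum_xZ_x(\widehat\omega)\le32L\big(\E Z+\E\,\len(\widehat\omega)\big)=O(mK^2).
\]
Also $\sum_xLk_x\le mK$. Take logarithms in \eqref{eq:displacement} and use $\log(1+z+z')\le\log(1+z)+\log(1+z')$. The claim follows from \eqref{eq:jensen} and Lemma~\ref{lem:calibrate}.
\end{proof}

The binary searches inside blocks account for the main term, so the next estimate must not lose a constant factor.

\begin{lemma}[The fitted blocks are small]\label{lem:blocks}
\[
\E\sum_{x\in X'}\log|I_{\beta(x)}|\le\frac{|X|}{n}\sum_{i=1}^n\log W_i+O\Big(m\log\frac{Kn}{m}\Big).
\]
\end{lemma}
\begin{proof}
Let $n_s$ be the number of $x\in X'$ with $\beta(x)=s$. Since $\ln z\le z$,
\[
\sum_{x\in X'}\ln\frac{|I_{\beta(x)}|}{n_{\beta(x)}}\le\sum_s|I_s|=m.
\]
Order the elements with $\beta(x)=s$ by increasing $e_x$, and let $\pi(x)\in[n_s]$ be the position of $x$. From $n_s^{n_s}\le e^{n_s}n_s!$ we obtain
\[
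\sum_{x\in X'}\log|I_{\beta(x)}|\le\sum_{x\in X'}\log\pi(x)+O(m).
\]
If $x'$ comes no later than $x$ in this order, then $\phi_x$ and $\phi_{x'}$ are within $\sqrt{e_x}$ of the same leader, so $\|\phi_x-\phi_{x'}\|^2\le4e_x$. It follows that
\[
\pi(x)\le(1+4e_x)^2S_x,\qquad\text{where}\quad S_x=\sum_{x'\in V}\big(1+\|\phi_x-\phi_{x'}\|^2\big)^{-2}\ge1.
\]
By Lemma~\ref{lem:calibrate}, it now suffices to bound $\E\sum_{x\in X}\log S_x$, which does not involve the data.

Fix a position of the list belonging to $X$, and condition on the element $x$ in it. Its rank $i$ is uniform on $[n]$, and $B$ is a uniform $m$-subset of $V\setminus\{x\}$. Let $x'$ have rank $i'$. Then $\|\phi_x-\phi_{x'}\|^2$ is a sum of $m$ numbers in $[0,2L]$ sampled without replacement, and its mean $\mu$ is at least $(m/n)(D(i,i')-2L)$. The Chernoff bound remains valid without replacement \cite{Hoeffding}, so the sum is below $\mu/2$ with probability at most $e^{-\mu/(16L)}$. Therefore
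\[
\E\big(1+\|\phi_x-\phi_{x'}\|^2\big)^{-2}\le(1+\mu/2)^{-2}+e^{-\mu/(16L)}=\frac{O(L^2)}{(1+\mu)^2}=\frac{O(L^4n^2/m^2)}{(1+D(i,i'))^2}.
\]
Summing over $x'$ gives $\E[S_x\mid x]=O(L^4n^2/m^2)\,W_i$. Hence $\E[\log S_x\mid x]\le\log W_i+O(\log(Ln/m))$. Averaging over $i$ and summing over the positions in $X$ completes the proof.
\end{proof}

\begin{theorem}[Upper bound for every monotone model]\label{thm:upper}
For every monotone model $P$ with $L$ grades, every order $\sigma$, and all $k$-corrupted data, the expected number of verifications made by \alg{} is at most
\[
\Lambda(P)+O\big(n\log L+n\log(1+k/n)\big).
\]
\end{theorem}
\begin{proof}
Step 3 spends one verification on each $x\in X\setminus X'$. On each $x\in X'$ it spends at most $\log|I_{\beta(x)}|+O(1+\log(1+|c(x)-\beta(x)|))$. Step 4 costs $O(m)$ in expectation by \eqref{eq:pairs}. By Lemmas~\ref{lem:predict} and~\ref{lem:blocks}, and since $K\le(n/m)L(1+k/n)$, the expected cost of a phase is at most
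\[
\frac{|X|}n\sum_i\log W_i+O\Big(m\log\frac nm+m\log L+m\log\Big(1+\frac kn\Big)\Big).
\]
Over all phases, $\sum|X|\le n$, $\sum m\le n$ and $\sum m\log(n/m)=O(n)$. Finally, Lemma~\ref{lem:lambda} gives $\sum_i\log W_i\le\Lambda(P)+n\log5$.
\end{proof}

\subsection{JND and Other Models}\label{sec:examples}

In the JND model, the elements have real values, and a vote is correct if the two values differ by more than $\delta$ and is a fair coin otherwise. We allow arbitrary distinct values. Two elements are \emph{twins} if the same elements lie within $\delta$ of each. Let $t_x$ be the number of twins of $x$, counting $x$ itself.

\begin{corollary}\label{cor:examples}
In each case below, both $\OPT$ and the expected number of verifications of \alg{} equal the stated quantity up to an additive $O(n)$.
\begin{enumerate}
\item For the tournament graph of the JND model, with any values, any $\delta$ and any number $r\ge1$ of votes: $\sum_x\log t_x$.
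\item If each pair is observed with probability $p$ and answered correctly with probability $1/2+\gamma$, where $p,\gamma>0$: $n\log\min\{n,1/(p\gamma^2)\}$.
\item For the Bradley--Terry model $M_{ij}=1/(1+e^{(j-i)/\rho})$ with $1\le\rho\le n$: $\frac12n\log\rho$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower} below, it suffices to evaluate $\Lambda$.

In the first case, each $P_{ij}$ is $(1,0,0)$, $(0,0,1)$ or $(2^{-r},1-2^{1-r},2^{-r})$. Twins have equal profiles, and all other pairs have $D\ge(1-2^{-1/2})^2>1/12$. By \eqref{eq:super}, twin classes are intervals, and $w_{\sigma(x)}$ counts the class of $x$ and at most twelve classes on either side. Thus $w_{\sigma(x)}\ge t_x$ and $\sum_xw_{\sigma(x)}/t_x\le25n$, and concavity gives the claim.

In the second case, the profiles of $i\ne i'$ differ only at opponents $j$ between $i$ and $i'$ inclusive, and each of these contributes $\Theta(p\gamma^2)$ to $D$. So $w_i=\Theta(\min\{n,1/(p\gamma^2)\})$.

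In the third case, the derivative of $(\sqrt{M_{ij}},\sqrt{1-M_{ij}})$ in $i$ has squared norm $M_{ij}(1-M_{ij})/(4\rho^2)=\Theta(e^{-|i-j|/\rho}/\rho^2)$. Hence $D(i,i')=\Theta((i-i')^2/\rho)$ whenever $|i-i'|\le\rho$. Together with \eqref{eq:super}, this gives $w_i=\Theta(\sqrt\rho)$.
\end{proof}

The algorithm is told neither the parameters nor which case it faces. For values $1,\dots,n$ and $\delta<n/2$, no two distinct elements are twins, which proves the claim made in the introduction.

\subsection{Lower Bounds}\label{sec:lb}

We now show that $\Lambda(P)-O(n)$ verifications are needed on every monotone model, even when the model is known.

\begin{theorem}[Lower bound for every monotone model]\label{thm:lower}
Let $P$ be monotone, with any number of grades. Let $\sigma$ be uniformly random and let $Y$ be generated by $P$. Then
\[
\OPT(P)\ge H(\sigma\mid Y)\ge\Lambda(P)-11n.
\]
Moreover, an algorithm that knows $P$, makes at most $q$ verifications, and succeeds with probability at least $1/2$ must have $q\ge\Lambda(P)-O(n)$.
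\end{theorem}
\begin{proof}
Given $Y$ and the algorithm's coins, the expert's answers form a prefix code for $\sigma$. This proves the first inequality. For the rest, reveal the block $J(\sigma(x))$ of every element. Then $\sigma$ is uniform on $N=\prod_s|J_s|!$ orders, and $\log N\ge\Lambda(P)-n\log(20e)$ by Lemma~\ref{lem:lambda}. We show that $Y$ carries at most $3n$ further nats about $\sigma$.

We first compare single grades with threshold events. Let $i<i'$, and write $p=P_{ij}$ and $p'=P_{i'j}$. If $p'(a)>p(a)$, then \eqref{eq:mlr} gives $p(\ge a)/p'(\ge a)\le p(a)/p'(a)$. Hence
\[
\sqrt{p'(\ge a)}-\sqrt{p(\ge a)}\ge\sqrt{p'(\ge a)}\Big(1-\sqrt{p(a)/p'(a)}\Big)\ge\sqrt{p'(a)}-\sqrt{p(a)}.
\]
If $p'(a)<p(a)$, the same argument applies to $\{\le a\}$ with $p$ and $p'$ exchanged. In all cases,
\begin{equation}\label{eq:threshold}
\Big(\sqrt{P_{ij}(a)}-\sqrt{P_{i'j}(a)}\Big)^2\le\sum_{E\in\{\ge a,\,\le a\}}\big(f_E(i,j)-f_E(i',j)\big)^2.
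\end{equation}

For a block $J$ and a rank $j$, let $\iota(J,j)$ be the mutual information between a uniform $i\in J$ and a sample from $P_{ij}$. Put $p^*(a)=\max_{i\in J}P_{ij}(a)$ and $z=\sum_ap^*(a)$. For $p=P_{ij}$ with $i\in J$, the bound $\ln z\le z-1$ gives
\[
\KL(p\,\|\,p^*/z)\le\sum_a\Big(p(a)\ln\frac{p(a)}{p^*(a)}-p(a)+p^*(a)\Big)\le3\sum_a\Big(\sqrt{p^*(a)}-\sqrt{p(a)}\Big)^2.
\]
The last step uses $2t^2\ln t-t^2+1\le(1-t)^2(2t+1)\le3(1-t)^2$ for $t\in[0,1]$. Mutual information is at most the average divergence to any fixed distribution. So \eqref{eq:threshold} and the monotonicity of $f_E$ yield
\begin{equation}\label{eq:iota}
\sum_{j=1}^n\iota(J,j)\le3D(\min J,\max J)\le3.
\end{equation}

Let $\bar P_{ss'}$ be the average of $P_{ij}$ over $J_s\times J_{s'}$. The \emph{reference law} draws the grade of each pair independently from $\bar P_{ss'}$, where $s$ and $s'$ are the revealed blocks of the pair. It is the same for all $N$ remaining orders. For each of them, the divergence of the true law of $Y$ from the reference law is at most
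\[
\frac12\sum_{s,s'}\sum_{i\in J_s,\,j\in J_{s'}}\KL(P_{ij}\|\bar P_{ss'})=\frac12\sum_{s,s'}|J_s||J_{s'}|\,\mathrm I(\mathbf i,\mathbf j;\mathbf a).
\]
Here $\mathbf i\in J_s$ and $\mathbf j\in J_{s'}$ are independent and uniform, and $\mathbf a\sim P_{\mathbf{ij}}$. Independence gives $\mathrm I(\mathbf i,\mathbf j;\mathbf a)\le\mathrm I(\mathbf i;\mathbf a\mid\mathbf j)+\mathrm I(\mathbf j;\mathbf a\mid\mathbf i)$. The two terms have equal sums by the symmetry of $P$. By \eqref{eq:iota}, the divergence is therefore at most $\sum_s|J_s|\sum_j\iota(J_s,j)\le3n$. We conclude that
\[
H(\sigma\mid Y)\ge\log N-3n\log e\ge\Lambda(P)-11n.
\]

For the last claim we may assume $2^q\le N$. Under the reference law, $q$ verifications succeed with probability at most $2^q/N$. The data processing inequality, applied to the event of success, gives $\frac12\ln(N/2^q)-\ln2\le3n$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result.

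\begin{corollary}[Instance optimality]\label{cor:main}
On $k$-corrupted data from any monotone model $P$, the expected number of verifications of \alg{} is at most $\OPT(P)+O(n\log L+n\log(1+k/n))$. In particular, it is at most $\OPT(P)+O(n)$ on uncorrupted data from every SST model.
\end{corollary}

We finish by showing that the additive terms are needed and that monotonicity cannot be dropped. The model with uniformly random grades is monotone and gives every input positive probability. So an algorithm that is correct with probability one on all monotone models must be correct on every input.

\begin{theorem}\label{thm:tight}
Let $\mathcal A$ be any algorithm that is not given the model and is correct on every input. Count its verifications in expectation, with $\sigma$ uniformly random.
\begin{enumerate}
\item On the noiseless model, where $\OPT=0$, it makes at least $n-1$ verifications.
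\item For $2n\le k\le n^2$, it makes $\Omega(n\log(k/n))$ verifications on some $k$-corrupted data from the noiseless model.
\item For $2\le r\le n$, there is an SST matrix whose $r$-vote model, with $L=r+1$, has $\OPT=O(n)$, while $\mathcal A$ makes at least $\frac18n\log r-O(n)$ verifications.
\item There is a model with $L=2$, not necessarily monotone, in which every answer is correct with probability at least $1/2$ and $\mathcal A$ makes at least $\OPT+\log n!-O(n)$ verifications.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, $\mathcal A$ must verify every pair of adjacent ranks. Otherwise, exchanging that pair while keeping $Y$ fixed would leave its execution unchanged.

For the second part, let $b=\lfloor k/n\rfloor$ and form $\lfloor n/b\rfloor$ groups of $b$ consecutive ranks. Within each group, the adversary answers according to a fixed order of the element names. This changes at most $k$ answers and leaves entropy $\lfloor n/b\rfloor\log b!=\Omega(n\log b)$.

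The last two parts are proved in Appendix~\ref{app:tight}.
\end{proof}

\section{Conclusion}

For a strongly stochastically transitive crowd, the number of expert verifications needed to sort is $\sum_i\log w_i$, up to a constant per element. Reaching it requires neither knowledge of the crowd nor heavy computation, and it survives a linear number of adversarial answers. We have treated the crowd data as already collected. It remains open to obtain a comparable guarantee for the total cost when the algorithm also chooses, and pays for, its crowd comparisons.

\appendix
\section{Appendix}

\subsection{Fitting a Monotone Matrix}

A \emph{dyadic partition} of $[m]^2$ is obtained by repeatedly splitting squares into four equal squares. Write $s_Q$ for the side of a dyadic square $Q$. A partition with $t$ squares corresponds to a tree with $(4t-1)/3$ nodes, so there are at most $4^t$ such partitions.

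\begin{lemma}\label{lem:quadtree}
If $F\in[0,1]^{m\times m}$ is monotone in each index, there is a dyadic partition $\Pi^*$ with $|\Pi^*|\le169m$ such that $\max_QF-\min_QF\le1/s_Q$ for all $Q\in\Pi^*$.
\end{lemma}
\begin{proof}
Call a dyadic square \emph{heavy} if it violates this inequality. Single cells are not heavy. We split heavy squares until none remains in the partition. Each split adds three squares, so it suffices to show that at most $56m$ dyadic squares are heavy.

After reflecting the axes, assume that $F$ is nondecreasing in both indices. Extend it to $\mathbb Z^2$ by clamping each index to $[m]$. Fix a diagonal $\{(z,z+d)\}$ and let $G(z)=F(z,z+d)$, a nondecreasing function with values in $[0,1]$. A square $Q$ with smallest corner $(a,b)$ and side $s$ meets this diagonal exactly when $|b-a-d|<s$. Assign to such a square the interval $T_Q=[a-s,a+2s]$. The point of the diagonal at the left end of $T_Q$ is coordinatewise below all of $Q$, and the point at the right end is above all of $Q$. So if $Q$ is heavy, $G$ increases by more than $1/s$ across $T_Q$.

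Go through the heavy squares that meet the diagonal in order of increasing side, and select a square if its interval is disjoint from those already selected. The selected squares $Q'$ satisfy $\sum1/s_{Q'}\le1$. The interval of every heavy square $Q$ on the diagonal meets that of some selected $Q'$ with $s_{Q'}\le s_Q$. Given $Q'$ and a side $s\ge s_{Q'}$, this leaves at most seven values of $a$, and two values of $b$ for each. Summing over the dyadic sides $s\ge s_{Q'}$,
\[
\sum_{\text{heavy $Q$ meeting the diagonal}}\frac1{s_Q}\le\sum_{Q'\text{ selected}}\frac{28}{s_{Q'}}\le28.
\]
Each square $Q$ meets at least $s_Q$ of the $2m-1$ diagonals. Summing over diagonals bounds the number of heavy squares by $56m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $N_Q$ be the number of ones of $y$ in $Q$, and let $z_Q=\lfloor\sqrt{N_Q}\rfloor$. For a dyadic partition $\Pi$, let $\widehat F_\Pi$ equal $z_Q/s_Q$ on each $Q\in\Pi$. With $\lambda=216$, define
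\[
\crit(\Pi)=2\lambda|\Pi|+\max_{\Pi'\text{ refining }\Pi}\big(\|\widehat F_\Pi-\widehat F_{\Pi'}\|^2-\lambda|\Pi'|\big).
\]
\textsf{Fit} returns $\widehat F_{\widehat\Pi}$ for a minimizer $\widehat\Pi$ of $\crit$. The criterion is a sum of one term for each $Q\in\Pi$. That term is a maximum of an additive function over dyadic partitions of $Q$, so a bottom-up pass computes it in time $O(s_Q^2)$. All terms together take time $O(m^2\log m)$, and one more pass finds $\widehat\Pi$.

\emph{Property 1.} Let $\mathcal F$ consist of the matrices that equal $z'_Q/s_Q$ on the squares of some dyadic partition $\Pi$, for integers $0\le z'_Q\le s_Q$. Put $\mu_Q=\sum_{(g,j)\in Q}F(g,j)^2$. Define $\len$ as the minimum of
\[
4|\Pi|+\sum_{Q\in\Pi}(z'_Q-\sqrt{\mu_Q})^2
\]
over all such representations of a matrix. Since $\sum_{z\in\mathbb Z}e^{-(z-a)^2}\le1+\sqrt\pi<3$ for every real $a$, we have $\sum e^{-\len}\le\sum_{t\ge1}(12e^{-4})^t\le1$.

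\emph{Property 2.} Let $N^\circ_Q$ count the ones of $y^\circ$ in $Q$, and let $\xi_Q=\sqrt{N_Q^\circ}-\sqrt{\mu_Q}$. The Chernoff exponent for either tail of $N_Q^\circ$ at level $z$ is $z\ln(z/\mu_Q)-z+\mu_Q\ge(\sqrt z-\sqrt{\mu_Q})^2$. Thus $\Pr[\xi_Q^2\ge a]\le2e^{-a}$, and so $\E e^{\xi_Q^2/2}\le3$. Define
\[
\Xi(y^\circ)=\max\Big\{0,\ \max_\Pi\Big(\sum_{Q\in\Pi}\xi_Q^2-8|\Pi|\Big)\Big\}.
\]
The counts in disjoint squares are independent, so $\E e^{\Xi/2}\le1+\sum_{t\ge1}(12e^{-4})^t\le2$.

\emph{Property 3.} We have $|z_Q-\sqrt{\mu_Q}|\le1+|N_Q-N_Q^\circ|^{1/2}+|\xi_Q|$. Hence, for every $\Pi$,
\begin{equation}\label{eq:noise}
\sum_{Q\in\Pi}(z_Q-\sqrt{\mu_Q})^2\le27|\Pi|+3(k+\Xi).
\end{equation}
Take $\Pi^*$ from Lemma~\ref{lem:quadtree} and put $R=|\Pi^*|+k+\Xi$. The number $\sqrt{\mu_Q}/s_Q$ lies between the extreme values of $F$ on $Q$. So if $\Pi'$ refines $\Pi^*$, the matrix that equals $\sqrt{\mu_Q}/s_Q$ on each $Q\in\Pi'$ is within squared distance $|\Pi^*|$ of $F$. With \eqref{eq:noise}, this gives
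\begin{equation}\label{eq:refine}
\|\widehat F_{\Pi'}-F\|^2\le54|\Pi'|+6R\qquad\text{whenever $\Pi'$ refines $\Pi^*$.}
\end{equation}
Applying \eqref{eq:refine} to both $\Pi^*$ and $\Pi'$ gives $\|\widehat F_{\Pi^*}-\widehat F_{\Pi'}\|^2\le216|\Pi'|+24R$. Therefore $\crit(\widehat\Pi)\le\crit(\Pi^*)=O(R)$. Since $\crit(\Pi)\ge\lambda|\Pi|$ for all $\Pi$, we get $|\widehat\Pi|=O(R)$. Then \eqref{eq:noise} gives $\len(\widehat F_{\widehat\Pi})=O(R)$.

Finally, let $\Pi'$ be the coarsest common refinement of $\widehat\Pi$ and $\Pi^*$. Each of its squares belongs to one of the two partitions, so $|\Pi'|=O(R)$. By the definition of the criterion,
\[
\|\widehat F_{\widehat\Pi}-\widehat F_{\Pi'}\|^2\le\crit(\widehat\Pi)+\lambda|\Pi'|=O(R).
\]
Combining this with \eqref{eq:refine} gives $\|\widehat F_{\widehat\Pi}-F\|^2=O(R)$.
\end{proof}

\subsection{The Test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
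The case $\alpha=\alpha'$ is immediate. Otherwise put $\Delta=|\alpha'-\alpha|$ and $\kappa=(\alpha'-\alpha)/(\alpha'+\alpha)$. It suffices to prove that
\begin{equation}\label{eq:mgf}
\ln\E e^{-\psi/16}\le\tfrac1{16}\big(-\Delta^2/8+6\zeta^2\big),\qquad\zeta=|f-\alpha'|,
\end{equation}
for every $f$. Indeed, if $f$ is on the same side of $\alpha'$ as $\alpha$, then $\zeta\le|f-\alpha''|$. If it is on the other side, then moving $f$ to $\alpha'$ only increases $\E e^{-\psi/16}$, and we apply \eqref{eq:mgf} with $\zeta=0$.

Since $|\kappa|\le1$ and $|\kappa|\alpha'\le\Delta$,
\[
\E\psi=\Delta^2/2+\kappa(f^2-\alpha'^2)\ge\Delta^2/2-2\Delta\zeta-\zeta^2\ge\Delta^2/4-5\zeta^2,
\]
and $\operatorname{Var}\psi\le\kappa^2f^2\le(\Delta+\zeta)^2\le2\Delta^2+2\zeta^2$. Also $|\psi-\E\psi|\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\ln\E e^{-\psi/16}\le-\E\psi/16+\operatorname{Var}\psi/256$, which implies \eqref{eq:mgf}.
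\end{proof}

\subsection{The Remaining Lower Bounds}\label{app:tight}

Both proofs choose the model at random. By the prefix code argument, the average cost of $\mathcal A$ is at least $H(\sigma\mid Y)$, computed under the resulting mixture.

\begin{proof}[Proof of Theorem~\ref{thm:tight}, part 3]
Let $b=\lfloor r^{1/8}\rfloor$. For bounded $r$ the noiseless model suffices, so assume $b\ge2$. Put $R=b^5$ and $\eta=1/(16R)$. Cut the ranks into consecutive groups $1,2,\dots$ of size $b$, the last possibly smaller, and let $t(i)\in[b]$ be the position of rank $i$ in its group. For each group $s>R$, cut the $R$ preceding groups into $b^3$ \emph{runs} of $b^2$ groups. In each run, independently choose one group $s'$ uniformly and set $\xi_{ss'}=1$. All other $\xi_{ss'}$ are zero. For $i$ in group $s$ and $j$ in group $s'<s$, set
\[
M_{ij}=\begin{cases}\frac12+\eta\big(2(s-s')+\xi_{ss'}\,t(i)/b\big)&\text{if }s-s'\le R,\\[2pt]\frac12+\eta(2R+2)&\text{otherwise.}\end{cases}
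\]
Let $M_{ji}=1-M_{ij}$, and let $M=1/2$ within groups. For every $\xi$, this is an SST matrix with entries in $[1/4,3/4]$.

\emph{When $\xi$ is known.} Write $M_i$ for row $i$. For $i>b^6$, rows $i$ and $i+1$ differ by at least $\eta/b$ in at least $b^4$ entries, so
\begin{equation}\label{eq:sep}
r\|M_i-M_{i+1}\|^2\ge rb^2\eta^2\ge1/256.
\end{equation}
Let $\ell_\sigma(Y)$ be the likelihood of the order $\sigma$. By subadditivity of the square root and Jensen's inequality,
\[
H(\sigma\mid Y)=\E\log\sum_{\sigma'}\frac{\ell_{\sigma'}(Y)}{\ell_\sigma(Y)}\le2\,\E_\sigma\log\sum_{\sigma'}\sum_Y\sqrt{\ell_\sigma(Y)\ell_{\sigma'}(Y)}.
\]
Two bits whose means differ by $\Delta$ have Hellinger affinity at most $e^{-\Delta^2/4}$. The innermost sum is therefore at most
\[
\exp\Big(-\frac r8\sum_{x,y}\big(M_{\sigma(x)\sigma(y)}-M_{\sigma'(x)\sigma'(y)}\big)^2\Big)\le\prod_x\exp\Big(-\frac r8\|M_{\sigma(x)}-M_{\sigma'(x)}\|^2\Big).
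\]
The last step is the rearrangement inequality, as all rows of $M$ are nonincreasing. Summing over all maps $\sigma':V\to[n]$ gives
\[
H(\sigma\mid Y)\le2\sum_i\log\sum_{i'}e^{-r\|M_i-M_{i'}\|^2/8}.
\]
The rows form a chain, so by \eqref{eq:super} and \eqref{eq:sep} the inner sum is $O(1)$ for $i>2b^6$ and $O(b^6)$ otherwise. Since $b^8\le n$, the entropy is $O(n)$. The theorem of Moran and Yehudayoff \cite{MY}, applied to the posterior distribution of $\sigma$, gives $\OPT\le H(\sigma\mid Y)+2n=O(n)$.

\emph{When $\xi$ is hidden.} Reveal the group of every element, and take the model with $\xi=0$ as the reference law. It does not depend on the order within groups. Fix $\sigma$. Setting one $\xi_{ss'}$ to $1$ changes the means of at most $rb^2$ votes by at most $\eta$ each. The corresponding likelihood ratio has second moment at most $(1+6\eta^2)^{rb^2}\le e^6$, because $r\le(2b)^8$.

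After averaging over $\xi$, different runs are independent. The likelihood ratio of one run is the average of $b^2$ independent ratios of the kind just described. Its $\chi^2$ divergence, and hence its Kullback--Leibler divergence, is at most $e^6/b^2$. There are at most $2nb^2$ runs, so the total divergence is $O(n)$. Under the mixture, therefore,
\[
H(\sigma\mid Y)\ge\lfloor n/b\rfloor\log b!-O(n)\ge\tfrac18n\log r-O(n),
\]
and $\mathcal A$ pays at least this much for some $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}, part 4]
Put each unordered pair of ranks into a set $\mathcal R$ independently with probability $\epsilon=n^{-1/2}$. Pairs in $\mathcal R$ are answered correctly, and all others by fair coins.

Averaged over $\mathcal R$, the answers are independent and each is correct with probability $(1+\epsilon)/2$. Their divergence from fair coins is at most $\binom n2\epsilon^2\le n/2$. So the average cost of $\mathcal A$ is at least $\log n!-n$.

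An algorithm that knows $\mathcal R$ can list the orders under which $Y$ has positive probability. It returns the order if there is only one, and otherwise sorts with $O(n\log n)$ verifications. Let $\sigma'\ne\sigma$ differ from $\sigma$ on $t$ elements. The permutation $\pi=\sigma'\sigma^{-1}$ moves at least $t(n-2)/2$ unordered pairs of ranks. By taking alternate pairs along its cycles, we can choose at least a third of the moved pairs $e$ so that all the chosen $e$ and their images $\pi(e)$ are distinct.

For each chosen $e$, consider the event that $e\notin\mathcal R$, that $\pi(e)\in\mathcal R$, and that the coin for $e$ contradicts $\sigma'$. These events are independent, each has probability $\epsilon(1-\epsilon)/2$, and each rules out $\sigma'$. The probability that some wrong order survives is thus at most $\sum_{t\ge2}n^te^{-\Omega(t\sqrt n)}=o(n^{-2})$. Hence the average of $\OPT$ over $\mathcal R$ is $O(1)$. For some $\mathcal R$, the cost of $\mathcal A$ therefore exceeds $\OPT$ by $\log n!-O(n)$.
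\end{proof}

\end{document}
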